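# Minimax Accuracy of Bayesian Clustering and the Value of Additional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering with a mixture model can be evaluated by the Kullback–Leibler divergence between the true and the estimated distributions of the labels. Existing analyses fix the method and the true parameter, and their coefficients diverge as the clusters approach each other. This paper studies the smallest worst-case error that any method can achieve, with no assumption on the separation or the mixing ratios. For $n$ target data and polynomially many additional labeled and unlabeled data, we express this error by a covering number and show that Bayesian clustering attains it. We then obtain the exact coefficient of the leading term, which has order $\ln n/n$. For one-dimensional components, the formula holds for every number $K$ of clusters and all amounts of additional data. In higher dimensions it holds in several regimes; without additional data, for example, it holds for all but finitely many $K$. In every dimension, unlabeled data have no leading-order effect until they outnumber both $n$ and the square of the number of labels, and their effect is exhausted exactly at $n^K$.

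## 1 Introduction

A mixture model has an observable variable, the position of a data point, and a latent variable, its cluster label. When clusters overlap, the labels cannot be recovered, and the object to estimate is their conditional distribution.

Yamazaki (2014) measured the accuracy of this estimation by the Kullback–Leibler divergence and showed that the Bayes method is better than the maximum-likelihood method. Yamazaki (2015, 2016b) then asked how much additional data improve the accuracy. In these studies the true parameter is fixed and regular, and the error has order $1/n$. For a fixed true parameter with redundant components, the error of the Bayes method has order $\ln n/n$, and its coefficient is a difference of learning coefficients (Yamazaki, 2016a; Watanabe, 2009).

These results leave two basic questions open. First, can any other method be more accurate than Bayesian clustering? Second, what are additional data worth when the initial data cannot resolve the clusters? This is the situation in which additional data are needed most, and the regular coefficient diverges there.

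We address both questions through the minimax error. For $K$ components with $d$-dimensional parameters and no additional data, we prove that this error is $c^*\ln n/n+O(\ln\ln n/n)$, where
$$
c^*=\frac{K(d+1)}2-\min_{r=1,2,\dots}\frac{Kd+\binom{r+d}{d+1}}{2r}. \tag{1}
$$
This holds if $d=1$, if $K\le d+2$, or if $K\ge\binom{5d+2}{d+1}$. The main theorem extends Eq. (1) to additional labeled and unlabeled data. When $K>d+2$, the worst case moves with $n$, and no fixed true parameter exhibits the minimax coefficient.

Minimax results without separation are known for the mixing distribution and for the density (Heinrich and Kahn, 2018; Doss et al., 2023); see Nguyen et al. (2026) for the role of separation. Results on misclassification, such as Dreveton et al. (2024), concern separated clusters. The value of unlabeled data has been studied for the prediction of one new label (Castelli and Cover, 1996; Zhu, 2020; Ţifrea et al., 2023). To our knowledge, the minimax error for the joint distribution of the labels was not known even for two Gaussian components.

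Section 2 defines the model and the error. Section 3 reduces the minimax error to a covering number. Section 4 computes the coefficient and identifies the effective additional data. Sections 5 and 6 contain a discussion and the conclusion.

## 2 Bayesian Clustering

Let $K\ge2$ and
$$
p(x,y|w)=a_yf(x|b_y),\qquad p(x|w)=\sum_{k=1}^Ka_kf(x|b_k).
$$
The parameter space $W$ consists of all $w=(a,b)$ with $a_k\ge0$, $\sum_ka_k=1$ and $b_k\in[-1,1]^d$. Its dimension is $d_w=K(d+1)-1$. The component is $f(x|b)=\exp(b^\top x-\psi(b))$, a density with respect to a measure $\mu$ on $\mathbb R^d$. We assume the following.

- **(A1)** $\psi$ is finite on $\mathbb R^d$.
- **(A2)** The functions $x^\alpha e^{b^\top x}$, for distinct pairs of a multi-index $\alpha$ and a point $b$, are linearly independent modulo $\mu$-null sets.

Gaussian distributions with known covariance and products of Poisson distributions satisfy these conditions. Any bounded box for $b_k$ reduces to the cube by rescaling $x$ and tilting $\mu$.

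Let $(X^n,Y^n)$ be $n$ i.i.d. pairs from $p(x,y|w)$, and let $D_a$ be an independent additional data set. A *clustering method* is any conditional distribution $Q(Y^n|X^n,D_a)$. Its error is
$$
D(w,Q)=\frac1nE_w\left[\ln\frac{p(Y^n|X^n,w)}{Q(Y^n|X^n,D_a)}\right].
$$
Write $p_w$ for the density of $(X^n,D_a)$ and $\bar p_w$ for that of $(X^n,Y^n,D_a)$. Bayesian clustering with prior $\varphi$ is
$$
Q_\varphi=\bar Z/Z,\qquad \bar Z=\int\bar p_v\,\varphi(dv),\qquad Z=\int p_v\,\varphi(dv).
$$

For a fixed regular $w$ and additional data of size proportional to $n$, Yamazaki (2016b) obtained the coefficient $\frac12\ln\det(J_{XY}J_X^{-1})$ of $1/n$. Here $nJ_{XY}$ and $nJ_X$ are the Fisher information matrices of $\bar p_w$ and $p_w$.

## 3 Minimax Error with Additional Data

### 3.1 Formulation of Data and Error

Let $D_a$ consist of $n_l$ labeled and $n_u$ unlabeled data from the same source, where
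$$
1+n_l\asymp n^\beta,\qquad n+n_u\asymp n^\gamma,\qquad 0\le\beta\le1\le\gamma .
$$
The case without additional data has $\beta=0$ and $\gamma=1$.

**Definition 1 (Minimax error).** $D^*(n)=\inf_Q\sup_{w\in W}D(w,Q)$.

By Fatou's lemma, $D(\cdot,Q)$ is lower semicontinuous. Hence $D^*(n)$ is unchanged if the supremum is restricted to regular parameters, which have positive $a_k$ and distinct $b_k$.

Throughout, $n$ is large and
$$
\ell=\ln n,\qquad\delta=n^{-1/2},\qquad\rho=\delta^\beta,\qquad\eta=\delta^\gamma .
$$
The positive constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$ or on points of $W$. We write $F\preceq G$ if $F\le\ell^CG$. The least number of balls of radius $\delta$ covering a set $A$ is $\mathrm{Cov}(A)$.

### 3.2 Two Distances on the Parameter Space

Put $t_k=\sqrt{a_k}$, $u_k=t_kb_k$ and $\xi(w)=(t,u)$. Let $m_\alpha(w)=\sum_ka_kb_k^\alpha$, and let $m(w)$ be the vector of these moments for $1\le|\alpha|\le2K-1$.

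We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The subscripts $X$ and $XY$ on $H$ and $\mathrm{KL}$ refer to one unlabeled and one labeled observation.

**Lemma 2.** *For all $w,v\in W$,*
$$
H_X^2(w,v)\asymp\mathrm{KL}_X(w\|v)\asymp|m(w)-m(v)|^2,\qquad H_{XY}(w,v)\asymp|\xi(w)-\xi(v)|,
$$
$$
\mathrm{KL}_{XY}(w\|v)\lesssim\big(1-\ln\min_ka_k(v)\big)\,|\xi(w)-\xi(v)|^2 .
$$
*In particular, $|m(w)-m(v)|\lesssim|\xi(w)-\xi(v)|$.*

For Gaussian components the first relation is due to Doss et al. (2023); see also Wei et al. (2023).

**Proof of Lemma 2:** Any $g\in C^{2K-1}([-1,1]^d)$ can be interpolated at any $2K$ points by a polynomial of degree at most $2K-1$ whose coefficients are $O(\|g\|_{C^{2K-1}})$, uniformly in the points (Kergin interpolation; Micchelli, 1980). So the difference $\sigma$ of the two mixing measures satisfies
$$
\Big|\int g\,d\sigma\Big|\lesssim\|g\|_{C^{2K-1}}|m(w)-m(v)|. \tag{2}
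$$
Thus $|p(x|w)-p(x|v)|\lesssim e^{C|x|}|m(w)-m(v)|$, while $p(x|v)\gtrsim e^{-C|x|}$. By (A1), $H_X^2\le\mathrm{KL}_X\le\chi^2\lesssim|m(w)-m(v)|^2$.

Suppose that $H_X/|m(w)-m(v)|\to0$ along a sequence. By Eq. (2), a subsequence of $\sigma/|m(w)-m(v)|$ converges to a nonzero distribution with finite support. This limit is a finite combination of derivatives of point masses. By Fatou's lemma it annihilates $f(x|\cdot)$ for almost all $x$, which contradicts (A2).

The same argument shows that $H^2$ and $\mathrm{KL}$ between two components are $\asymp|b-b'|^2$. Therefore
$$
H_{XY}^2\asymp\sum_k\big\{(t_k-t_k')^2+t_kt_k'|b_k-b_k'|^2\big\}\asymp|\xi(w)-\xi(v)|^2 .
$$
The bound on $\mathrm{KL}_{XY}$ follows from the chain rule and $x\ln x-x+1\lesssim(1+\ln_+x)(\sqrt x-1)^2$. The last claim follows from $H_X\le H_{XY}$. **(End of Proof)**

Define two pseudometrics by
$$
d_X(w,v)^2=\frac{|\xi(w)-\xi(v)|^2}{\rho^2}+\frac{|m(w)-m(v)|^2}{\eta^2},
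$$
$$
d_{XY}(w,v)^2=\frac{|\xi(w)-\xi(v)|^2}{\delta^2}+\frac{|m(w)-m(v)|^2}{\eta^2}.
$$
They describe what can be distinguished before and after $Y^n$ is revealed.

### 3.3 Error Function and Covering Number

Let
$$
A(w)=\{\xi(v):d_X(w,v)\le1\},\qquad\mathcal N=\max_w\mathrm{Cov}(A(w)).
$$
Let $\varphi_J\propto\prod_ka_k^{(d-1)/2}\,da\,db$ be the prior that is Dirichlet with hyperparameter $(d+1)/2$ in $a$ and uniform in $b$. Up to a bounded factor, it is the Jeffreys prior of the complete data.

In the coordinates $\xi$, this prior is the surface measure in $t$ times the Lebesgue measure in $u$. Radial projection maps $\xi(W)$ onto a polytope in a bi-Lipschitz way. Hence a ball of radius $r\le1$ centered in $\xi(W)$ has mass $\asymp r^{d_w}$.

**Theorem 3.** *For all $K,d,\beta,\gamma$,*
$$
nD^*(n)=\ln\mathcal N+O(\ln\ln n).
$$
*There is a prior $\varphi$ for which $\sup_wnD(w,Q_\varphi)$ has the same form. If $\gamma=1$, the fixed prior $\varphi_J$ has this property.*

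**Proof of Theorem 3:** Both pseudometrics are Euclidean after an embedding in a fixed dimension. So a ball is covered by $\ell^C$ balls whose radius is smaller by a fixed power of $\ell$.

Let $W'=\{v:\min_ka_k(v)\ge\eta^4\}$. Every parameter is within $d_{XY}$-distance $O(\eta)$ of $W'$. For $v\in W'$, Lemma 2 gives
$$
\mathrm{KL}(p_w\|p_v)\lesssim\ell\,d_X(w,v)^2,\qquad\mathrm{KL}(\bar p_w\|\bar p_v)\lesssim\ell\,d_{XY}(w,v)^2. \tag{3}
$$

*Lower bound.* Some $d_X$-ball of radius $1/\ell$ contains $L\succeq\mathcal N$ points $w_i$ with $|\xi(w_i)-\xi(w_j)|\ge\ell\delta$ for $i\ne j$. By Eq. (3), there is $v$ with $\mathrm{KL}(p_{w_i}\|p_v)\le1$ for all $i$. For every method $Q$,
$$
nD(w_i,Q)=\mathrm{KL}(\bar p_{w_i}\|p_vQ)-\mathrm{KL}(p_{w_i}\|p_v).
$$
The average of the first term over $i$ does not increase when $p_vQ$ is replaced by $L^{-1}\sum_j\bar p_{w_j}$. Also $\int\sqrt{\bar p_{w_i}\bar p_{w_j}}\le e^{-c\ell^2}$ for $i\neq j$. Using $E\ln F\le2\ln E\sqrt F$ and $L\le n^C$, we obtain
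$$
\max_inD(w_i,Q)\ge\ln L-2\ln(1+Le^{-c\ell^2})-1=\ln L-O(1).
$$

*Upper bound.* We use a prior for which there is a number $\pi\ge n^{-C}$ such that, for all $w$,
$$
\varphi\{v:d_{XY}(w,v)\le1\}\preceq\pi\preceq\varphi\{v\in W':d_{XY}(w,v)\le2/\ell\}. \tag{4}
$$
The uniform distribution on a maximal $1/\ell$-separated subset of $(W',d_{XY})$ is such a prior. If $\gamma=1$, then $d_{XY}\asymp|\xi(w)-\xi(v)|/\delta$, and $\varphi_J$ satisfies Eq. (4) with $\pi=\delta^{d_w}$.

We have
$$
nD(w,Q_\varphi)=E_w\ln(\bar p_w/\bar Z)+E_w\ln(Z/p_w).
$$
Restrict the integral $\bar Z$ to the last set in Eq. (4). By Jensen's inequality and Eq. (3), the first term is at most $-\ln\pi+O(\ln\ell)$.

For the second term, let $U_w=\{v:d_X(w,v)\le\ell\}$. Divide its complement into at most $n^C$ cells of $d_{XY}$-diameter at most 1. Let $Z_j$ be the normalized prior mixture of the $p_v$ over the $j$th cell, and let $v_j$ be a point of that cell.

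Under $Z_j$, the conditional law of an observation given the earlier ones is again a mixture over the cell. Hellinger balls are convex. So this law is within $O(\eta)$ of $p(x|v_j)$ for an unlabeled observation, and within $O(\delta)$ of $p(x,y|v_j)$ for a labeled one.

Either $|m(w)-m(v_j)|\ge\ell\eta/2$ or $|\xi(w)-\xi(v_j)|\ge\ell\rho/2$. The latter forces $\beta>0$, and so $n_l\asymp\rho^{-2}$. In both cases, integrating one observation at a time gives $\int\sqrt{p_wZ_j}\le e^{-c\ell^2}$. Hence
$$
E_w\sqrt{Z/p_w}\le\sqrt{\varphi(U_w)}+n^Ce^{-c\ell^2},
$$
and therefore
$$
nD(w,Q_\varphi)\le\ln\frac{\varphi(U_w)}\pi+O(\ln\ell). \tag{5}
$$
Finally, $U_w$ is covered by $\preceq\mathcal N$ unit balls of $d_{XY}$, so $\varphi(U_w)\preceq\pi\mathcal N$. **(End of Proof)**

## 4 Effective Additional Data Sets

### 4.1 The Coefficient of the Minimax Error

Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ in $d$ variables. Put
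$$
N_j=\dim\mathcal P_j=\binom{j+d}d,\qquad\nu_j=N_j-N_{j-1},\qquad S_j=\sum_{i<j}N_i=\binom{j+d}{d+1}.
$$
Note that $j\nu_j=dN_{j-1}$. Define
$$
\Lambda_d(s)=Kd(1-s)-\sum_{j\ge1}\nu_j\min\{1-s,(\gamma-js)_+\},\qquad\Lambda_d^*=\max_{\beta\le s\le1}\Lambda_d(s).
$$

**Theorem 4.** *Suppose that one of the following holds:*

- *(a) $d=1$;*
- *(b) $K=2$, or $\gamma\le2\beta$, or $\gamma\ge K$;*
- *(c) $\beta>0$ and $K\ge dS_qN_{q-1}$, where $q=\lfloor\gamma/\beta\rfloor$;*
- *(d) $\gamma=1$ and $K\le d+2$;*
- *(e) $\gamma=1$, $\beta=0$ and $K\ge S_{4d+2}$.*

*Then*
$$
D^*(n)=\frac{(K-1)(1-\beta)+\Lambda_d^*}2\,\frac{\ln n}n+O\Big(\frac{\ln\ln n}n\Big). \tag{6}
$$
*For arbitrary $K,d,\beta,\gamma$, the right-hand side is a lower bound when $\Lambda_d^*$ is replaced by $\Lambda_1^*$, and an upper bound when it is replaced by $d\Lambda_1^*$.*

Thus, if $\beta>0$ or $\gamma=1$, the formula is exact in each dimension for all but finitely many $K$.

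Following Yamazaki (2016b), we call additional data *effective* when they reduce the leading coefficient. The next result locates the range in which unlabeled data are effective, with no restriction on $K$ or $d$.

**Corollary 5.** *Let $\beta<1$.*

1. *If $\gamma\le2\beta$, then $nD^*(n)/\ln n\to(K-1)(d+1)(1-\beta)/2$.*
2. *If $\gamma\ge K$, then $nD^*(n)/\ln n\to(K-1)(1-\beta)/2$.*
3. *If $2\beta<\gamma<K$, all limit points lie strictly between these two values.*

By Theorem 3, we have to show that $\mathcal N$ equals $(\rho/\delta)^{K-1}\delta^{-\Lambda_d^*}$ up to powers of $\ell$. We first record two facts about the maximization.

For $d=1$, keeping only the terms $j\le K$ gives
$$
\Lambda_1(s)\le\sum_{j=1}^K\big(1-\max\{s,\gamma-(j-1)s\}\big)_+ . \tag{7}
$$
Equality holds for $s\ge\min(1,\gamma/K)$, and the right-hand side is nondecreasing below this point. So both sides have the maximum $\Lambda_1^*$ on $[\beta,1]$, attained at some $s\ge\min(1,\gamma/K)$.

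For $\gamma=1$, the function $\Lambda_d$ is concave, with slope $d(S_{r-1}-K)$ on $(1/r,1/(r-1))$. Choose $r\ge2$ and $\theta\in[0,1]$ with $K=S_{r-1}+\theta N_{r-1}$. The maximum is attained at $s=\max(\beta,1/r)$, and
$$
Kd+1-\Lambda_d(1/r)=\frac{Kd+S_r}r=N_{r-1}+\theta\nu_r. \tag{8}
$$
The first equality holds for every $r\geq1$, so Eq. (6) contains Eq. (1).

### 4.2 Proof of the Lower Bounds

**Lemma 6.** *Let $\beta\le s\le1$. Suppose that $s=1$, or that some integer $q\ge1$ satisfies $(q+1)s\ge\gamma$ and $N_{q-1}\le K$. Then $\mathcal N\gtrsim(\rho/\delta)^{K-1}\delta^{-\Lambda_d(s)}$.*

**Proof of Lemma 6:** For $s=1$, take all $b_k=0$ and vary $a$ in a ball of radius $c\rho$ around $a^0=(1/K,\dots,1/K)$.

Otherwise let $\epsilon=\delta^s$. Fix interior points $z_1^0,\dots,z_K^0$ of the cube such that no nonzero element of $\mathcal P_{q-1}$ vanishes at all of them. Then no nonconstant element of $\mathcal P_q$ has zero gradient at all of them. Consequently, the functions $h_\alpha=\sum_ka_kz_k^\alpha$, $1\le|\alpha|\le q$, have independent $z$-gradients at $(a^0,z^0)$. Together with $a$ and a subset $z'$ of the coordinates of $z$, they form a local chart that does not depend on $n$.

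In this chart, take the centered box with side $c\rho$ in $a$, side $c$ in $z'$, and side $c\min(1,\eta\epsilon^{-|\alpha|})$ in $h_\alpha$. Since $\epsilon\le\rho$ and $\epsilon^{q+1}\le\eta$, the corresponding parameters $(a,\epsilon z)$ lie in one unit ball of $d_X$.

A grid of mesh $\delta$ in $a$ and mesh $\delta/\epsilon$ in $(h,z')$ gives points whose $\xi$-distances are $\gtrsim\delta$. Their number is at least a constant times
$$
(\rho/\delta)^{K-1}(\epsilon/\delta)^{Kd}\prod_{j=1}^q\max\{\delta/\epsilon,\min(1,\eta\epsilon^{-j})\}^{\nu_j},
$$
which is the claimed bound. **(End of Proof)**

Lemma 6 applies at a maximizer with $q=K$ in case (a), and with $q=r-1$ whenever $\gamma=1$. In case (c) it applies with the stated $q$. Case (b) is treated in Section 4.4. Restricting all $b_k$ to one coordinate axis gives the general lower bound with $\Lambda_1^*$.

### 4.3 Linearization of the Covering Problem

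The upper bounds must allow clusters nested at many scales and arbitrarily small mixing ratios. We reduce all such configurations to linear algebra.

All semialgebraic sets and functions below have complexity bounded independently of $n$. We use three standard facts (van den Dries, 1998): projections admit semialgebraic sections, semialgebraic maps are $C^1$ off a null set, and the number of connected components is bounded in terms of the complexity.

**Lemma 7.** *Let $A$ be a bounded semialgebraic subset of a smooth submanifold $\Sigma\subset\mathbb R^D$. Let $g_1,\dots,g_L$ be smooth semialgebraic functions on $\Sigma$ with $|g_i|\le1$ on $A$. Suppose that*
$$
B_x=\{z\in T_x\Sigma:|dg_i(z)|\le1\text{ for all }i\}
$$
*is bounded for each $x\in A$. Then $\mathrm{Cov}(A)\lesssim\sup_{x\in A}\mathrm{Cov}(B_x)$.*

**Proof of Lemma 7:** A line meets a semialgebraic set in boundedly many intervals. So thickening the set by $\delta$ in one coordinate increases its volume by at most $C\delta$ times the volume of its projection along that coordinate. Iterating, as in Davenport (1951), gives
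$$
\mathrm{Cov}(A)\lesssim\delta^{-D}\mathrm{vol}(A+[0,\delta]^D)\lesssim1+\sum_{I\ne\emptyset}\delta^{-|I|}\mathrm{vol}(\mathrm{pr}_IA),
$$
where $\mathrm{pr}_I$ runs over the coordinate projections.

Fix $I$ and a section $\sigma:\mathrm{pr}_IA\to A$. At almost every point $y$, the polytope $\{z:|d(g_i\circ\sigma)(z)|\le1\ \forall i\}$ is contained in $\mathrm{pr}_IB_{\sigma(y)}$. Let $\Gamma(y)$ be the largest absolute Jacobian of $|I|$ of the functions $g_i\circ\sigma$. By Cramer's rule, the polytope has volume $\gtrsim1/\Gamma(y)$. Hence
$$
1\lesssim\Gamma(y)\,\delta^{|I|}\sup_x\mathrm{Cov}(B_x).
$$
Each of these Jacobians belongs to a map into $[-1,1]^{|I|}$ that has boundedly many regular preimages of any point. The area formula gives $\int\Gamma\,dy\lesssim1$. Integrating the last display proves the lemma. **(End of Proof)**

Let $\kappa=e^{-\ell^2}$, and fix a finite list $\mathcal G$ of polynomials in $b$. At a parameter with all $a_k>0$, a dot denotes the derivative in a direction $\dot b$ with $a$ held fixed. Define the symmetric convex body $B\subset\mathbb R^{Kd}$ as the set of $z=(t_k\dot b_k)_k$ such that
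$$
|z|_\infty\le\rho,\qquad|\dot b|_\infty\le1,\qquad|\dot m|_\infty\le\eta,\qquad|\dot g|\le|g|+\kappa\quad(g\in\mathcal G). \tag{9}
$$
Let $r_1\le\dots\le r_{Kd}$ be the semi-axes of its John ellipsoid. Up to constants, $r_i$ is the least radius of an $i$-dimensional central section of $B$, and also the least radius of an $i$-dimensional orthogonal projection. We claim that
$$
\mathcal N\preceq(\rho/\delta)^{K-1}\sup\mathrm{Cov}(B),\qquad\mathrm{Cov}(B)\asymp\prod_i\max(1,r_i/\delta), \tag{10}
$$
where the supremum is over the parameter.

The second relation is the covering number of an ellipsoid. For the first, take $\Sigma=\{(t,u):|t|=1,\ t_k>0\}$. The set $A(w)$ lies in the closure of $\{\xi(v)\in\Sigma:d_X(w,v)\le2\}$. Split the latter into $\ell^C$ pieces on which $G_g/2<|g|+\kappa\le G_g$, with a dyadic number $G_g$ for each $g\in\mathcal G$.

Apply Lemma 7 to each piece, with the functions $g/G_g$ and the coordinates of $(\xi-\xi(w))/2\rho$, $(m-m(w))/2\eta$ and $b$. The resulting $B_x$ has radius $O(\rho)$, and its section $\dot t=0$ lies in $2B$. So its $Kd$ smallest semi-axes are $\lesssim r_1,\dots,r_{Kd}$, and the other $K-1$ are $\lesssim\rho$. This proves Eq. (10).

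For a polynomial $P$, let $|P|$ be the Euclidean norm of its coefficients, and let $\|P\|^2=\sum_ka_kP(b_k)^2$.

**Lemma 8.** *Let $1\le j\le2K-1$. If $\|P\|\gtrsim\epsilon^{j-1}|P|$ on $\mathcal P_{j-1}$, then $r_{N_j-1}\lesssim\eta/\epsilon^{j-1}$. The hypothesis always holds for $j=1$.*

**Proof of Lemma 8:** For $F\in\mathcal P_j$ without constant term, put $z_F=(t_k\nabla F(b_k))_k$. Then $|z_F|\gtrsim\epsilon^{j-1}|F|$, so these vectors form a subspace of dimension $N_j-1$. If $z_F\in B$, then
$$
|z_F|^2=\sum_\alpha F_\alpha\dot m_\alpha\lesssim\eta|F|\lesssim\eta|z_F|/\epsilon^{j-1}.
$$
**(End of Proof)**

### 4.4 Proof of Cases (a) and (b) and of Corollary 5

Let $d=1$ and $\mathcal G=\{b_k-b_l\}$. Put $\epsilon=\max_{z\in B}|z|_\infty\le\rho$. If $\epsilon\le\delta$, then $\mathrm{Cov}(B)\lesssim1$. So assume $\epsilon=\delta^s$ with $\beta\le s<1$. The key estimate is
$$
\epsilon^{q+1}\lesssim\eta+\epsilon\|P\|\qquad(P\in\mathcal P_q,\ |P|=1,\ 1\le q<K). \tag{11}
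$$

To prove it, choose $z\in B$ and $k$ with $t_k|\dot b_k|=\epsilon$. Choose $R\in[|\dot b_k|/4,|\dot b_k|/2]$ so that the complex circle $|\zeta-b_k|=R$ is at distance $\gtrsim R$ from all the $b_l$ and all roots of $P$. Note that $\epsilon/4\le R\le1/2$.

Write $P=c_P\prod_i(\zeta-\zeta_i)$. Then $|c_P|\prod_i\max(1,|\zeta_i|)\asymp1$, and $|\zeta-\zeta_i|\gtrsim R\max(1,|\zeta_i|)$ on the circle. Hence $|P(\zeta)|\gtrsim R^q$ there.

Let $F(\zeta)=\sum_la_l\dot b_l/(\zeta-b_l)$. On the circle,
$$
P(\zeta)F(\zeta)=\sum_la_l\dot b_l\frac{P(\zeta)-P(b_l)}{\zeta-b_l}+\sum_l\frac{a_l\dot b_lP(b_l)}{\zeta-b_l}=O\Big(\eta+\frac{\epsilon\|P\|}R\Big),
$$
because the first sum is a bounded combination of $\dot m_1,\dots,\dot m_q$.

If $b_l$ is inside the circle, Eq. (9) gives $|\dot b_l-\dot b_k|\le R+\kappa<|\dot b_k|$. Thus all enclosed residues of $F$ have the same sign. The residue theorem gives
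$$
a_k|\dot b_k|R^q\lesssim\eta R+\epsilon\|P\|.
$$
The left-hand side is $\asymp\epsilon^2R^{q-1}\gtrsim\epsilon^{q+1}$, which proves Eq. (11).

For each $2\le j\le K$, Eq. (11) with $q=j-1$ shows that either $\epsilon^j\le C\eta$ or the hypothesis of Lemma 8 holds. Since $r_j\lesssim\epsilon$, both alternatives give
$$
r_j\lesssim\min(\epsilon,\eta/\epsilon^{j-1}).
$$
This also holds for $j=1$. By Eq. (7), $\mathrm{Cov}(B)\lesssim\delta^{-\Lambda_1^*}$, which proves case (a).

For general $d$, let $\mathcal G$ consist of the coordinates of the differences $b_k-b_l$. Then $B$ is contained in a product of $d$ bodies of the kind just treated. This gives the general upper bound with $d\Lambda_1^*$.

Since $\nu_j\ge d$, we have $\Lambda_d\le d\Lambda_1$. In case (b), $\Lambda_1$ has a maximizer with $s=1$ or $2s\ge\gamma$. At that point $\Lambda_d(s)=d\Lambda_1(s)$, and Lemma 6 applies, with $q=1$ if $s<1$. This proves case (b).

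For Corollary 5, consider the right-hand side of Eq. (7). The term $j=1$ vanishes, and every other term is at most $1-\beta$.

- If $\gamma\le2\beta$, these terms all equal $1-\beta$ at $s=\beta$.
- If $\gamma\ge K$, they all vanish.
- If $2\beta<\gamma<K$, the term $j=2$ is at most $(1-\gamma/2)_+<1-\beta$, and the term $j=K$ is positive at $s=\max(\beta,\gamma/K)$. Hence $0<\Lambda_1^*<(K-1)(1-\beta)$.

Case (b) and the general bounds now give the three statements. **(End of Proof)**

### 4.5 Proof of Case (c)

Let $L=dS_q=\sum_{j\le q}j\nu_j$, and choose $L$ disjoint blocks of $N_{q-1}$ components. For each block and each $j<q$, let $V_j=\det(b_k^\alpha)$, where $|\alpha|\le j$ and $k$ runs over the first $N_j$ members of the block. Let $\mathcal G$ consist of these determinants and their partial derivatives of all orders.

Put $\epsilon=\min(r_L,\rho)$, and first assume $\epsilon=\delta^s\geq\delta$. The projection of $B$ onto the coordinates of some block contains a ball of radius $c\epsilon$. Otherwise, $B$ would have half-width at most $c\epsilon$ in $L$ orthogonal directions, one in each block, which is impossible for small $c$.

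For each member $k$ of that block, Eq. (9) gives $t_k\gtrsim\epsilon$. For every $g\in\mathcal G$ belonging to the block, it also gives
$$
|\nabla_{b_k}g|+\kappa\lesssim(t_k/\epsilon)(|g|+\kappa). \tag{12}
$$
Some derivative of $V_j$ is a nonzero constant. Iterating Eq. (12) therefore gives $|V_j|+\kappa\gtrsim\epsilon^C$, and so $|V_j|\ge\kappa$.

The $k$th Lagrange polynomial of degree $j$ is obtained by replacing $b_k$ in $V_j$ with a variable and dividing by $V_j$. By Eq. (12), its Taylor coefficients at $b_k$ are $\lesssim(t_k/\epsilon)^j$. Thus, for $1\le j<q$ and $P\in\mathcal P_j$,
$$
|P|\lesssim\sum_k(t_k/\epsilon)^j|P(b_k)|\lesssim\epsilon^{-j}\|P\|.
$$

Lemma 8 now gives $r_i\lesssim\eta/\epsilon^{j-1}$ for $i<N_j$ and $j\le q$. We also have $r_i\lesssim\epsilon$ for $i\le L$, and $r_i\lesssim\rho$ for all $i$. Therefore $\mathrm{Cov}(B)\lesssim\delta^{-e(s)}$, where
$$
e(s)=(Kd-L)(1-\beta)+L(1-s)-\sum_{j=1}^q\nu_j\min\{1-s,(\gamma-js)_+\}.
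$$
If $\epsilon<\delta$, the same bound holds directly with $s=1$.

The $j$th minimum is $j$-Lipschitz in $s$, so $e$ is nonincreasing by the choice of $L$. Hence $e(s)\le e(\beta)=\Lambda_d(\beta)\le\Lambda_d^*$. **(End of Proof)**

### 4.6 Proof of Cases (d) and (e)

When $\gamma=1$, the $\delta$-neighborhood of $A(w)$ in $\xi(W)$ lies in a $d_X$-ball of constant radius. Thus
$$
\mathcal N\lesssim\delta^{-d_w}\sup_w\varphi_J\{v:d_X(w,v)\le C\}. \tag{13}
$$

**Proof of case (d):** By case (b), we may assume $\beta<1/2$. In Eq. (13), $t$ ranges over a set of measure $\lesssim\rho^{K-1}$. Fix $t$, and let $U=(u_1,\dots,u_K)$. The first and second moments are $Ut$ and $UU^\top$.

Rotate $\mathbb R^K$ so that $t$ is the last basis vector. The last column of $U$ is then confined to volume $O(\delta^d)$. The other $K-1$ columns form a matrix $U'$ for which $U'U'^\top$ is prescribed up to $O(\delta)$. This remains true after appending $d+2-K$ columns of norm at most $\sqrt\delta$.

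For $d\times(d+1)$ matrices, the image of Lebesgue measure under $U\mapsto UU^\top$ has constant density on the positive definite cone, by Wishart's formula. So the possible $U'$ have volume
$$
\lesssim\delta^{d(d+1)/2-d(d+2-K)/2}=\delta^{d(K-1)/2}.
$$
Eq. (13) gives $\mathcal N\lesssim(\rho/\delta)^{K-1}\delta^{-d(K-1)/2}$, and $d(K-1)/2=\Lambda_d(1/2)=\Lambda_d^*$. **(End of Proof)**

For case (e) we need a determinant inequality. Given a norm on $\mathcal P_j$, let $\Delta_j$ be the reciprocal volume of its unit ball in monomial coordinates. Let $T_j$ be the same quantity for the quotient norm on $\mathcal P_j/\mathcal P_{j-1}$. Both increase with the norm.

For a Euclidean norm, $\Delta_j$ is a constant times the square root of the Gram determinant. By John's theorem, for any norm this quantity factors over a subspace and its quotient, up to constants. In particular, $T_j\asymp\Delta_j/\Delta_{j-1}$.

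**Lemma 9.** *Let $E\subset[-1,1]^d$ be semialgebraic with volume $|E|\ge n^{-C}$. For the supremum norm on $E$ and each fixed $j\ge1$, we have $T_j(E)\succeq|E|^{N_{j-1}}$.*

**Proof of Lemma 9:** Each line parallel to the last axis meets $E$ in boundedly many intervals. Sort these intervals by dyadic length; those shorter than a sufficiently high power of $1/n$ contribute at most half the volume. We obtain a length $\epsilon$ and a semialgebraic union $F\subset E$ of intervals of length between $\epsilon$ and $2\epsilon$, whose projection $F'\subset\mathbb R^{d-1}$ satisfies $\epsilon|F'|\succeq|E|$.

Markov's inequality gives $\sup_F|P|\gtrsim\epsilon\sup_F|\partial_dP|$. The map $\partial_d:\mathcal P_j\to\mathcal P_{j-1}$ is onto, and its kernel consists of the polynomials in the first $d-1$ variables. Therefore
$$
\Delta_j(F)\gtrsim\Delta_j(F')\,\epsilon^{N_{j-1}}\Delta_{j-1}(F).
$$
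By induction on $d$,
$$
\Delta_j(F')\asymp\prod_{i=1}^jT_i(F')\succeq|F'|^{N_{j-1}},
$$
because $\sum_{i<j}\binom{i+d-1}{d-1}=N_{j-1}$. For $d=1$ this bound holds with $|F'|=1$. Hence $T_j(E)\ge T_j(F)\succeq(\epsilon|F'|)^{N_{j-1}}$. **(End of Proof)**

**Proof of case (e):** In Eq. (8) we can take $r\ge4d+3$. We use
$$
\frac{S_{j-1}}{N_j}=\frac{j(j-1)}{(d+1)(j+d)}\ge1\qquad(j\ge2d+2). \tag{14}
$$
In particular, $K\ge N_r$.

Multiplying $a$ by a factor in $[1,1+\delta]$ changes the moments by $O(\delta)$. So Eq. (13) gives $\mathcal N\lesssim\delta^{-K(d+1)}\sup_wI(w)$, where
$$
I(w)=\int\mathbf 1\big\{|m_\alpha(a,b)-m_\alpha(w)|\le C\delta\text{ for }0\le|\alpha|\le r\big\}\prod_ka_k^{(d-1)/2}\,da\,db
$$
and $a$ now ranges over $\mathbb R_+^K$. By Eq. (8), it suffices to prove $I(w)\preceq\delta^{N_{r-1}+\theta\nu_r}$.

*Step 1: Integration over the mixing ratios.* Discard the set where some $a_k$, or the absolute value of $\det(b_k^\alpha)_{k\le N_r,|\alpha|\le r}$, is below $n^{-C}$. For large $C$ its measure is negligible.

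Split the remaining range of $a$ into $\ell^C$ dyadic boxes $\tau_k^2\le a_k\le2\tau_k^2$, and fix one box. Substitute $a_k=\tau_kx_k$. Then $x$ is bounded, the measure is $\asymp\prod_k\tau_k^d\,dx\,db$, and $m_\alpha=\sum_kx_k\tau_kb_k^\alpha$ is linear in $x$.

Let $\Delta_j$ and $T_j$ refer to the norm $\|P\|_\tau^2=\sum_k\tau_k^2P(b_k)^2$. On the remaining set, $n^{-C}\le T_j\lesssim1$ for $j\le r$, and $\Delta_0\asymp1$.

For fixed $b$, slice the $x$-space by the exact value $y$ of $(m_\alpha)_{|\alpha|<r}$. The coarea factor is $\asymp1/\Delta_{r-1}$, and $y$ ranges over volume $\lesssim\delta^{N_{r-1}}$. In each slice, the constraints of degree $r$ leave volume
$$
\lesssim\min(1,\delta^{\nu_r}/T_r)\le(\delta^{\nu_r}/T_r)^\theta.
$$
Let $\mathcal B(y)$ be the set of remaining $b$ for which some $a$ in the box produces $y$. It is enough to show, uniformly in $y$, that
$$
\int_{\mathcal B(y)}\frac{\prod_k\tau_k^d}{T_1\cdots T_{r-1}T_r^\theta}\,db\preceq1. \tag{15}
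$$

*Step 2: Ordering the components.* Apply Gaussian elimination with partial pivoting to the matrix $(\tau_kb_k^\alpha)$, with columns sorted by degree. The lower triangular factor has unit diagonal and entries bounded by 1, so its leading square blocks have bounded inverses. After splitting into $K!$ regions and relabeling, we may therefore assume
$$
\|P\|_\tau^2\asymp\sum_{i\le N_j}\tau_i^2P(b_i)^2\qquad(P\in\mathcal P_j,\ j\le r). \tag{16}
$$
Assign to component $k$ the degree $j=j(k)$ with $S_{j-1}<k\le S_j$. There are $N_{j-1}$ components of each degree $j<r$, and $\theta N_{r-1}$ of degree $r$. So the integrand of Eq. (15) equals
$$
\prod_{k=1}^K\tau_k^d\,T_{j(k)}^{-1/N_{j(k)-1}}.
$$

*Step 3: Integration over the components.* For $j=j(k)$, the norm $\|\cdot\|_\tau$ on $\mathcal P_j$ is equivalent to a norm $\|\cdot\|_{(k)}$ that depends only on $y$ and $b_1,\dots,b_{k-1}$. There are two cases.

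- If $j\le2d+1$, then $2j<r$. Hence $\sum_ia_iP(b_i)^2$, which is $\asymp\|P\|_\tau^2$, is determined by $y$.
- If $j\ge2d+2$, then $N_j\le S_{j-1}<k$ by Eq. (14), and we use Eq. (16).

The point $b_k$ belongs to
$$
E_k=\{\zeta\in[-1,1]^d:\tau_k|P(\zeta)|\le C\|P\|_{(k)}\text{ for all }P\in\mathcal P_j\}.
$$
Since $\|P\|_\tau\gtrsim\tau_k\sup_{E_k}|P|$, Lemma 9 and $\nu_j\le dN_{j-1}$ give
$$
T_j\succeq\tau_k^{\nu_j}|E_k|^{N_{j-1}}\gtrsim(\tau_k^d|E_k|)^{N_{j-1}}.
$$
If $|E_k|$ is too small for Lemma 9, the same conclusion follows from $T_j\ge n^{-C}$.

Thus, almost everywhere, the integrand of Eq. (15) is $\preceq\prod_k\mathbf 1\{b_k\in E_k\}/|E_k|$. Each $E_k$ depends only on $y$ and the earlier components. Integrating over $b_K,b_{K-1},\dots,b_1$ in turn proves Eq. (15), and completes the proof of Theorem 4. **(End of Proof)**

### 4.7 Numerical Values of the Coefficient

The table gives the coefficient in Eq. (6) for $d=1$.

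| Additional data | $K=2$ | $K=3$ | $K=4$ | $K=5$ | $K=6$ |
|---|---|---|---|---|---|
| None | 3/4 | 3/2 | 7/3 | 19/6 | 4 |
| $n^2$ unlabeled | 1/2 | 7/6 | 11/6 | 5/2 | 13/4 |
| $n^\gamma$ unlabeled, $\gamma\ge K$ | 1/2 | 1 | 3/2 | 2 | 5/2 |
| $\sqrt n$ labeled | 1/2 | 1 | 3/2 | 2 | 5/2 |

In one dimension, $\sqrt n$ labeled data are worth as much as $n^K$ unlabeled data, for every $K$.

## 5 Discussion

### 5.1 Interpretation of Theorem 4

The least favorable mixtures in Lemma 6 have nearly equal mixing ratios, and all their components lie within distance of order $n^{-s/2}$. Count the cost of the labels in units of $\frac12\ln n$. The mixing ratios cost $(K-1)(1-\beta)$, and the component parameters cost $Kd(1-s)$. Each moment of degree $j$ is partly known from the unlabeled data and saves $\min\{1-s,(\gamma-js)_+\}$. The upper bounds show that nested clusters, flat configurations and small mixing ratios are no harder in the stated cases.

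Without additional data and with $d=1$, the hardest scale is $n^{-1/(2r)}$ with $r\approx\sqrt{2K}$. This differs from the hardest scale $n^{-1/(4K-2)}$ for parameter estimation (Heinrich and Kahn, 2018). For fixed $d$ and large $K$, Eq. (1) gives $2c^*=d_w-\Theta(K^{d/(d+1)})$. In the worst case, the unlabeled data thus pay for a vanishing fraction of the parameters.

### 5.2 Comparison with the Results of the Former Studies

An analysis at a fixed true parameter cannot give Eq. (1) in general. Take $\beta=0$ and $\gamma=1$. Fix $w$, let $\zeta_i$ be its distinct component parameters, and allow constants to depend on $w$. Apply Eq. (2) to $g(b)=\prod_i|b-\zeta_i|^2$. For parameters in $U_w$, this shows that each $u_k$ is within $\preceq\sqrt\delta$ of some $t_k\zeta_i$. Given the other coordinates, the first moment fixes the $u_k$ with the largest mixing ratio to within $\preceq\delta$. So $\varphi_J(U_w)\preceq\delta^{d(K+1)/2}$, and Eq. (5) gives
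$$
nD(w,Q_{\varphi_J})\le\frac{(K-1)(d+2)}4\ln n+O(\ln\ln n).
$$
This coefficient corresponds to $s=1/2$. For every $K>d+2$, Lemma 6 gives a strictly larger minimax lower bound. Heinrich and Kahn (2018) found an analogous gap between pointwise and uniform rates for parameter estimation.

The choice of prior also changes. A Dirichlet hyperparameter below $d/2$ empties redundant components at a fixed true parameter (Rousseau and Mengersen, 2011). Theorem 3 shows that $(d+1)/2$ is minimax to leading order for the labels when $\gamma=1$, for all $K$ and $d$. This is a latent-variable counterpart of the optimality of the Jeffreys prior in regular coding problems (Clarke and Barron, 1994).

Several of our tools have precedents. The proof of Theorem 3 combines entropy bounds as in Haussler and Opper (1997) with the affinity bound for convex hulls of Le Cam (1986). Lemma 7 builds on the approach to semialgebraic covering numbers in Yomdin and Comte (2004). Lemma 9 is a degree-by-degree form of determinant inequalities such as those of Gressman (2019). The ordering in Eq. (16) is that of discrete Leja points (Bos et al., 2010). For $d=1$, expressions similar to Eq. (1) occur in the learning coefficients of Vandermonde-type singularities (Aoyagi, 2010).

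### 5.3 The Remaining Cases

For $d\ge2$ outside cases (b)–(e), we have Theorem 3, the two-sided bounds and Corollary 5, but not the exact coefficient. Some restriction in Theorem 4 is necessary. If $K=3$, $d\ge3$, $\beta<1$ and $2\le\gamma<3$, then $\Lambda_d^*=0<\Lambda_1^*$, so collinear clusters are harder than Eq. (6) predicts.

For $\gamma=1$, Eq. (6) is always a lower bound, and we do not know whether it is always exact. Gaussian components with unknown covariance are outside our assumptions.

## 6 Conclusion

We characterized the best worst-case accuracy of clustering with additional data and proved that a Bayesian method attains it. We obtained the exact leading coefficient for all one-dimensional mixtures satisfying our assumptions, and for wide ranges of higher-dimensional ones. Labeled data proportional to $n$ remove the $\ln n/n$ term. Unlabeled data affect this term only between $\max(n,n_l^2)$ and $n^K$, and they never remove the cost of the mixing ratios.
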